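# DOD inverted: What the distance of distances retains about high dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several methods for high-dimensional clustering and outlier detection replace the distance matrix by its distance of distances (DOD), or the Gram matrix by its analogue (DOG). We ask what this step discards. For $n\ge4$ continuously distributed observations in dimension $p\ge n-1$, we prove that the DOD matrix almost surely determines all pairwise distances up to one additive constant and two signs. None of its entries can be omitted. For $n\ge5$, the DOD and DOG matrices together determine the sample up to a rigid motion. We then study finite precision. With $n$ fixed and $p\to\infty$, location outliers and scale outliers can have the same limiting DOD matrix. They can nevertheless be told apart consistently, and this is possible exactly when the bound on the errors in its entries tends to zero. When $n$ also grows, inversion becomes unstable: two Gaussian samples can have nearly identical DOD matrices and vanishing bias-corrected distance correlation.

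## 1 Introduction

When variables far outnumber observations, many procedures see the data only through a matrix of distances or inner products. This reduction loses only a rigid motion. In high dimensions, however, distances concentrate (Hall, Marron and Neeman, 2005), and a small distance need not indicate that two observations come from the same population.

Terada (2013) therefore introduced a second reduction, in which two observations are compared through their distances to all the others. Related constructions appear in network analysis (Burt, 1976), clustering (Sarkar and Ghosh, 2020) and visualization (Liu and Vinck, 2022). Lee and Jeon (2025) built outlier statistics on Terada's two matrices, which they denote by $\Delta_{\rm D}$ and $\Delta_{\rm G}$. The theory of Terada and of Lee and Jeon concerns the limits of these matrices as $p\to\infty$. For two populations, each limit records only the partition and one number. This suggests that the second reduction discards almost everything. To our knowledge, nobody has asked what it actually discards.

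The question concerns $N=\binom n2$ quadratic equations in $N-1$ unknowns. One surplus equation suffices to identify almost every signal when the quadratic forms are generic (Huang, Rong, Wang and Xu, 2021). The forms here are fixed and highly symmetric, so that theorem does not apply, and its conclusion of uniqueness up to a single sign is false for them. We borrow two tools from rigidity theory instead. One is the stress argument of Connelly (2005), which Cruickshank, Mohammadi, Nixon and Tanigawa (2023) extended to other polynomial measurements. The other is the parity argument of Hendrickson (1992) and Gortler, Healy and Thurston (2010). The new work lies in constructing a stress of maximal rank for every $n$, and in analyzing the singular points that high-dimensional data approach.

We obtain three results. First, we determine exactly what $\Delta_{\rm D}$ and $\Delta_{\rm G}$ lose, separately and jointly. Second, we show that $\Delta_{\rm D}$ reveals the type of the outliers although its limit does not, and we find the precision at which this information disappears. Third, we show that inversion is unstable in large samples.

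Section 2 treats exact recovery and Section 3 treats finite precision. Section 4 gives a numerical example and Section 5 lists what remains open. All proofs are in the supplementary material.

## 2 The inverse problem and theoretical properties

### 2.1 Main effects and interactions

Let $\mathcal S_n\cong\mathbb R^N$ be the space of symmetric $n\times n$ matrices with zero diagonal, with inner product $\sum_{i<j}A_{ij}B_{ij}$. A constant $c$ denotes the matrix whose off-diagonal entries all equal $c$. Define
$$
Q_{ij}(A)=\sum_{k\ne i,j}(A_{ik}-A_{jk})^2,\qquad \Delta_{ij}(A)=\sqrt{Q_{ij}(A)}.
$$
For a data matrix $X\in\mathbb R^{n\times p}$, let $D$ be the Euclidean distance matrix and $G$ the off-diagonal part of the centered Gram matrix. Then $\Delta_{\rm D}=\Delta(D)$ and $\Delta_{\rm G}=\Delta(G)$.

For $n\ge3$, every $A\in\mathcal S_n$ has a unique decomposition
$$
A_{ij}=m+(a_i+a_j)+U_{ij}\qquad(i\ne j),
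$$
where $\sum_ia_i=0$ and $U\in\mathcal S_n$ has zero row sums. The three parts are orthogonal. We call $A^{\rm main}=(a_i+a_j)$ the *main effect* and $A^{\rm int}=U$ the *interaction*. The latter is the $\mathcal U$-centered matrix of Székely and Rizzo (2014).

For a vector $a$, write $q(a)_{ij}=(a_i-a_j)^2$. Since $\sum_{k\ne i,j}(U_{ik}-U_{jk})=0$,
$$
Q(A)=Q(A^{\rm main})+Q(A^{\rm int})=(n-2)\,q(a)+Q(U).\tag{1}
$$
Write $B\sim A$ if
$$
B=c\pm A^{\rm main}\pm A^{\rm int}
$$
for some constant $c$ and some choice of the two signs. By (1), $B\sim A$ implies $\Delta(B)=\Delta(A)$.

### 2.2 Theoretical properties

We need only one condition on the data.

**(A)** $p\ge n-1$, and the uncentered data matrix has a density on $\mathbb R^{n\times p}$.

**Theorem 1.** *Let $n\ge4$. The following hold for almost every $A\in\mathcal S_n$. Under (A), they hold almost surely for $A=D$ and for $A=G$.*

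*(i) For every $B\in\mathcal S_n$, we have $\Delta(B)=\Delta(A)$ if and only if $B\sim A$.*

*(ii) For every pair $\{i,j\}$ there is $B\not\sim A$ such that $\Delta(B)$ and $\Delta(A)$ differ at that pair and nowhere else.*

**Remark 1 (The Blind Spots).** The constant is the average distance. The first sign says whether an observation is unusually far from the others or unusually close to them. The second says whether the members of a group are unusually close together or unusually far apart. Almost surely, $\Delta_{\rm D}$ hides nothing else.

**Remark 2 (Sharpness).** These ambiguities occur among real data sets. For any $B\in\mathcal S_n$ and large $c$, the matrix $B+c$ is the distance matrix of a nearly regular simplex in $\mathbb R^{n-1}$, and $B-c$ comes from a centered Gram matrix. This also applies to the matrix $B$ in (ii). So no entry of $\Delta_{\rm D}$ is determined by the others.

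The ambiguities of the two matrices resolve each other.

**Theorem 2.** *Let $n\ge5$ and assume (A). Almost surely, every data set with the same pair $(\Delta_{\rm D},\Delta_{\rm G})$ as $X$ has the same distance matrix as $X$. For $n=4$ this fails on a nonempty open set of data.*

**Remark 3 (No Loss for Invariant Procedures).** Under the conditions of Theorem 2, every procedure that is invariant under rigid motions is almost surely a function of $(\Delta_{\rm D},\Delta_{\rm G})$. This covers detectors based on nearest neighbors, angles or distances to hyperplanes. Any loss of information in the method of Lee and Jeon must therefore come from using the two matrices separately or from summarizing them by scores.

## 3 Reconstruction procedure

### 3.1 Reconstruction at fixed sample size

Let the observations be independent, with $n_1\ge3$ inliers from $N(\boldsymbol\mu_I,\sigma_I^2I_p)$ and $n_2\ge3$ outliers from $N(\boldsymbol\mu_O,\sigma_O^2I_p)$. Here $\sigma_I,\sigma_O>0$, $\|\boldsymbol\mu_I-\boldsymbol\mu_O\|^2=p\delta^2$, and the two laws differ. We speak of a *location model* if $\sigma_I=\sigma_O$ and a *scale model* if $\delta=0$. As in Lee and Jeon (2025), put
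$$
\alpha=\sqrt2\sigma_I-\sqrt{\sigma_I^2+\sigma_O^2+\delta^2},\qquad
\beta=\sqrt{\sigma_I^2+\sigma_O^2+\delta^2}-\sqrt2\sigma_O,
$$
$$
\gamma^2=(n_1-1)\alpha^2+(n_2-1)\beta^2 .\tag{2}
$$
As $p\to\infty$, the entries of $\Delta_{\rm D}/\sqrt p$ tend to $0$ within groups and to $\gamma$ between groups. A whole ellipse of pairs $(\alpha,\beta)$ has the same limit. Thus $D/\sqrt p$ converges to a matrix in the exceptional set of Theorem 1.

In particular, the limit does not determine $\mathcal E=\beta-\alpha>0$, which is the limit of the energy distance between the two populations divided by $\sqrt p$. This quantity identifies the type of outlier. We show in Section S.4 that
$$
R:=\frac{(n-2)\mathcal E^2}{\gamma^2}\quad\text{equals 4 in location models and is less than 2 in scale models.}\tag{3}
$$

Suppose we observe $\widetilde\Delta\in\mathcal S_n$ with $\|\widetilde\Delta-\Delta_{\rm D}\|_\infty\le\varepsilon_p$, where the norm is the largest absolute entry. The errors are otherwise arbitrary. Let $\mathcal V_n\subset\mathcal S_n$ consist of the matrices whose entries sum to zero.

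> **Algorithm 1. Outlier Diagnosis via Reconstruction**
>
> **Input:** $\widetilde\Delta$ and $p$. **Output:** an estimate of $\mathcal E$ and the outlier type.
>
> 1. Choose $\widehat D\in\mathcal V_n$ minimizing $\|\Delta(\widehat D)-\widetilde\Delta\|_\infty$.
> 2. Set $\widehat\gamma=\|\widetilde\Delta\|_\infty/\sqrt p$. Split the indices $i$ into two groups according to whether $\widetilde\Delta_{1i}\le\widehat\gamma\sqrt p/2$.
> 3. Let $d_{11},d_{22},d_{12}$ be the averages of $\widehat D$ over pairs within and between the groups. Set $\widehat{\mathcal E}=|2d_{12}-d_{11}-d_{22}|/\sqrt p$.
> 4. Report "location" if $(n-2)\widehat{\mathcal E}^2>3\widehat\gamma^2$, and "scale" otherwise.

**Theorem 3.** *Fix $n_1,n_2\ge3$ and let $p\to\infty$.*

*(i) If $\varepsilon_p\to0$, then*
$$
\min_{B\sim D}\frac{\|\widehat D-B\|}{\sqrt p}\to0\quad\text{and}\quad\widehat{\mathcal E}\to\mathcal E\quad\text{in probability.}
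$$
*In every location model and every scale model, Algorithm 1 is correct with probability tending to one.*

*(ii) For every scale model there are a location model and errors bounded by $\varepsilon_p$ with the following property. If $\varepsilon_p\not\to0$, no test based on $\widetilde\Delta$ distinguishes the two models consistently. If $\varepsilon_p\to\infty$, the two error probabilities of every test sum to at least $1-o(1)$.*

**Remark 4 (Information from Noise).** If $D/\sqrt p$ were equal to its limit, the two models in (ii) would give the same $\Delta_{\rm D}$. Sampling noise makes the diagnosis possible. Finding the outliers tolerates errors of size $o(\sqrt p)$, whereas finding their type requires errors of size $o(1)$.

### 3.2 Reconstruction at large sample size

The bias-corrected distance correlation of two samples is the cosine of the angle between the interactions of their distance matrices (Székely and Rizzo, 2014). By Theorem 1, equal DOD matrices almost surely force it to be $\pm1$. Approximate equality does not.

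**Theorem 4.** *Let $n\to\infty$ and $p/n^3\to\infty$. There is a coupling of two $n\times p$ data matrices, each with independent $N(0,1)$ entries, whose distance matrices satisfy*
$$
\|\Delta(D)-\Delta(D')\|_\infty=O_P\!\left(\frac{\log n}{\sqrt n}\right),\qquad
\frac{\langle D^{\rm int},D'^{\,\rm int}\rangle}{\|D^{\rm int}\|\,\|D'^{\,\rm int}\|}\to0\ \text{ in probability.}
$$

**Remark 5 (Source of the Instability).** The entries of $\Delta_{\rm D}$ are here at least of order $\sqrt n$, so the relative discrepancy is $O_P(\log n/n)$. To this accuracy, $\Delta_{\rm D}$ depends on the interaction only through its matrix square. The signs of its eigenvalues enter only through lower-order terms.

## 4 Numerical example

Take $n_1=27$ and $n_2=3$, the sizes in the simulations of Lee and Jeon, and let $\sigma_I=1$. The following values come from the formulas above, not from simulation.

| Model | $\sigma_O^2$ | $\delta^2$ | $\gamma$ | $\mathcal E$ | $R$ |
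|---|---|---|---|---|---|
| Scale | 0.25 | 0 | 1.618 | 0.115 | 0.141 |
| Location | 1 | 0.958 | 1.618 | 0.612 | 4 |

The two models have the same limiting DOD matrix and the same separation margin. Their energy distances differ by a factor of more than five, and Algorithm 1 estimates each consistently.

## 5 Conclusion

In high dimensions the distance of distances loses one constant and two signs, and for $n\ge5$ the DOG matrix restores them. Three questions remain open. We have not treated $p<n-1$, where distance matrices form a null subset of $\mathcal S_n$. Step 1 of Algorithm 1 is nonconvex, and we give no polynomial-time method for it. Finally, Theorem 4 exhibits a precision that is insufficient for large $n$, but we do not know the sharp rate.

## References

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49, 503–532.

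Burt, R. S. (1976). Positions in networks. *Social Forces* 55, 93–122.

Connelly, R. (2005). Generic global rigidity. *Discrete & Computational Geometry* 33, 549–563.

Cruickshank, J., Mohammadi, F., Nixon, A. and Tanigawa, S. (2023). Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990.

Gortler, S. J., Healy, A. D. and Thurston, D. P. (2010). Characterizing generic global rigidity. *American Journal of Mathematics* 132, 897–939.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society B* 67, 427–444.

Hendrickson, B. (1992). Conditions for unique graph realizations. *SIAM Journal on Computing* 21, 65–84.

Huang, M., Rong, Y., Wang, Y. and Xu, Z. (2021). Almost everywhere generalized phase retrieval. *Applied and Computational Harmonic Analysis* 50, 16–33.

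Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability* 28, 804–847.

Lee, S. and Jeon, Y. (2025). DOD: Detection of outliers in high dimensional data with distance of distances. arXiv:2511.02199.

Liu, J. and Vinck, M. (2022). Improved visualization of high-dimensional data using the distance-of-distance transformation. *PLOS Computational Biology* 18.

Sarkar, S. and Ghosh, A. K. (2020). On perfect clustering of high dimension, low sample size data. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 42, 2257–2272.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Annals of Statistics* 42, 2382–2412.

Terada, Y. (2013). Clustering for high-dimension, low-sample size data using distance vectors. arXiv:1312.3386.

## Supplementary material

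### S.1 Preliminary lemmas

Let $Q_{ij}(A,B)=\sum_{k\ne i,j}(A_{ik}-A_{jk})(B_{ik}-B_{jk})$. For $\omega\in\mathbb R^N$, define a symmetric operator $L_\omega$ on $\mathcal S_n$ by
$$\langle A,L_\omega B\rangle=\langle\omega,Q(A,B)\rangle.$$
Call $\omega$ a *stress* of $A$ if $L_\omega A=0$. By (1), $L_\omega$ kills constants and preserves the spaces of main effects and of interactions. So if $\omega$ is a stress of $A$, then $L_\omega$ kills $1$, $A^{\rm main}$ and $A^{\rm int}$.

Call $A$ *regular* if $Q(A,B)=0$ only for constant $B$. Its stresses then form a line. The signed maximal minors of $Q(A,\cdot):\mathcal V_n\to\mathbb R^N$ give a stress $\omega(A)$ that is polynomial in $A$ and is nonzero exactly when $A$ is regular.

Call $A$ *good* if it is regular, $A^{\rm main}$ and $A^{\rm int}$ are nonzero, and $\dim\ker L_{\omega(A)}\le3$. In that case
$$
\ker L_{\omega(A)}=\operatorname{span}(1,A^{\rm main},A^{\rm int}),\qquad q(a)\text{ and }Q(U)\text{ are linearly independent.}\tag{S.1}
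$$
The second claim follows from regularity, since $(n-2)q(a)=Q(A,A^{\rm main})$ and $Q(U)=Q(A,A^{\rm int})$. The matrices that are not good form an algebraic set. Hence one good matrix implies that almost all are good. The same holds for regularity.

**Lemma S.1.** *Let $n\ge2$ and let $A\in\mathcal S_n$ be regular. Form $A^+\in\mathcal S_{n+1}$ by adding an index $0$ with $A^+_{0i}=\Lambda$ for all $i\ne0$. Then $A^+$ is regular for large $\Lambda$. Consequently, for every $n\ge2$ and every pair $\{i,j\}$, some regular $A$ has $Q_{ij}(A)=0$.*

*Proof.* Suppose $Q(A^+,B)=0$. For old pairs the term $k=0$ vanishes, so $B$ is constant on the old pairs. Subtract this constant. The new pairs then give
$$\sum_{k\ne0,i}(\Lambda-A_{ik})B_{0k}=0\qquad(i=1,\dots,n).$$
The coefficient matrix $\Lambda(\mathbf 1\mathbf 1^\top-I)-A$ is invertible for large $\Lambda$, so $B=0$.

For the last claim, start at $n=2$, where every matrix is regular and $Q_{12}=0$. Extend repeatedly and relabel. ∎

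**Lemma S.2.** *For $n\ge4$, almost every $A\in\mathcal S_n$ is good.*

*Proof.* We construct one good matrix for each $n$ by induction.

**The case $n=4$.** Write
$$(A_{12},A_{13},A_{14})=u+x,\qquad (A_{34},A_{24},A_{23})=u-x,\qquad u,x\in\mathbb R^3.$$
Then $x$ gives the main effect, and $u$ gives the constant and the interaction. The six entries of $Q$ are $2(u_s-u_t)^2+2(x_s\pm x_t)^2$ for $s<t$. They span the same space of forms as
$$f_{st}=(u_s-u_t)^2+x_s^2+x_t^2,\qquad g_{st}=x_sx_t.$$

Take $u=(1,0,-1)$ and $x=(1,2,1)$. Vanishing of the differentials of the $g_{st}$ forces $dx=0$. The $f_{st}$ then force $du$ to be constant. So $A$ is regular. Moreover,
$$
2f_{12}-f_{13}+2f_{23}-8g_{12}+14g_{13}-8g_{23}
=(u_1-2u_2+u_3)^2+x^\top\begin{pmatrix}1&-4&7\\-4&4&-4\\7&-4&1\end{pmatrix}x .
$$
This form has rank $1+2=3$, and its kernel contains $A$. So $A$ is good.

**From $n$ to $n+1$.** Let $\circ$ denote the entrywise product. Choose a good $A\in\mathcal S_n$ for which $\mathbf 1$, $a$, $a\circ a$ and $Ua$ are linearly independent. This independence holds almost everywhere, because it holds in one example. Namely, take $a_1=a_2$ with $a_2,a_3,a_4$ distinct, and let $U$ be the sum of $(e_1-e_2)(e_3-e_4)^\top$ and its transpose.

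Let $\omega=\omega(A)$. Take a regular extension $A^+$ as in Lemma S.1, and extend $\omega$ by zeros to $\omega^+$. If $B\in\mathcal S_{n+1}$ has old block $B^-$ and new row $s$, then
$$\langle\omega^+,Q(B)\rangle=\langle\omega,Q(B^-)\rangle+\langle\omega,q(s)\rangle.$$
By (1) and (S.1), the last form has kernel $\operatorname{span}(\mathbf 1,a)$. Thus $K=\ker L_{\omega^+}$ has dimension 5 and contains $A^+$. We will lower this dimension by two with a perturbation.

Modulo constants, the elements of $K$ are
$$B_{ij}=x(a_i+a_j)+yU_{ij},\qquad B_{0i}=\ell+ta_i,$$
with scalars $x,y,\ell,t$. Put $u=\{(n-2)x+t\}/(n-1)$ and $v=t-x$. For old pairs,
$$
Q_{ij}(B)=\Big\{(n-1)u^2+\frac{n-2}{n-1}v^2\Big\}q(a)_{ij}+y^2Q_{ij}(U).
$$
For new pairs, $B_{0k}-B_{ik}=\ell-xa_i+va_k-yU_{ik}$ has mean $\ell-ua_i$ over $k\ne0,i$. Separating the mean gives
$$
Q_{0i}(B)=(n-1)(\ell-ua_i)^2+v^2\Big(\|a\|^2-\frac{n}{n-1}a_i^2\Big)-2vy(Ua)_i+y^2(U^2)_{ii}.
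$$

So $Q(B)$ involves only the monomials $\ell^2,\ell u,u^2,v^2,vy,y^2$. We claim that their six coefficient vectors are linearly independent. Consider a vanishing combination with weights $c_1,\dots,c_6$.

- The old pairs and (S.1) give $c_6=0$ and $(n-1)^2c_3=-(n-2)c_4$.
- On the new pairs, the coefficients of $Ua$ and $a\circ a$ give $c_5=0$ and $(n-1)^2c_3=nc_4$. Hence $c_3=c_4=0$.
- The coefficients of $a$ and $\mathbf 1$ then give $c_2=c_1=0$.

It follows that every sum of quadratic forms $\varphi_1(\ell,u)+\varphi_2(v,y)$ is the restriction to $K$ of $\langle\eta,Q(\cdot)\rangle$ for some $\eta$. Choose $\varphi_1$ and $\varphi_2$ of rank one, each vanishing at the coordinates of $A^+$. Then $L_\eta A^+\perp K$, so there is $C$ with $L_{\omega^+}C=-L_\eta A^+$.

Let $\omega_\epsilon$ be the stress $\omega(A^++\epsilon C)$, rescaled so that $\omega_0=\omega^+$. Differentiating $L_{\omega_\epsilon}(A^++\epsilon C)=0$ at zero shows that $\dot\omega_0-\eta$ is a stress of $A^+$. It is therefore a multiple of $\omega^+$.

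In the decomposition $K^\perp\oplus K$, the $K^\perp$ block of $L_{\omega_\epsilon}$ is invertible for small $\epsilon$. Its Schur complement is $\epsilon(\varphi_1+\varphi_2)+O(\epsilon^2)$, which has rank at least two for small $\epsilon\ne0$. Hence $\dim\ker L_{\omega_\epsilon}\le3$.

Finally, $A^+$ has a nonzero main effect because its old rows have unequal sums. It has a nonzero interaction because its old block does. These properties and regularity persist for small $\epsilon$. So $A^++\epsilon C$ is good. ∎

**Lemma S.3.** *For $n\ge3$ there is a homogeneous polynomial $F_n$ on $\mathbb R^N$ with $F_n\circ Q\equiv0$ such that:*

*(i) $\nabla F_n(Q(A))$ is a stress of $A$ for every $A$, and is nonzero for almost every $A$;*

*(ii) for each fixed $v\ne0$, we have $F_n(Q(A)+v)\ne0$ for almost every $A\in\mathcal V_n$.*

*Proof.* The $N$ entries of $Q$ are polynomials in $N-1$ variables, so they satisfy a nonzero polynomial relation. Choose one, $F_n$, of least degree $d$. It can be taken homogeneous because $Q$ is homogeneous.

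Differentiating $F_n\circ Q\equiv0$ shows that $\nabla F_n(Q(A))$ is a stress. Some partial derivative of $F_n$ is nonzero, and by minimality it does not vanish identically on the image of $Q$. This proves (i).

Suppose that $F_n(Q(A)+v)\equiv0$. The coefficient of $t^{2d-2}$ in $F_n(t^2Q(A)+v)$ is $\langle\nabla F_n(Q(A)),v\rangle$, so this vanishes for all $A$. By (i), $\langle\omega(A),v\rangle=0$ for almost every $A$, and hence for every $A$. At a regular $A$ with $Q_{ij}(A)=0$ we have $Q_{ij}(A,\cdot)=0$. There $\omega(A)$ is a nonzero multiple of the coordinate vector of $\{i,j\}$. Lemma S.1 now gives $v=0$, proving (ii). ∎

### S.2 Proof of Theorem 1

**(i)** This step is Connelly's argument. By Lemmas S.2 and S.3, almost every $A$ is good and has $\omega=\nabla F_n(Q(A))\ne0$. If $Q(B)=Q(A)$, then $\omega=\nabla F_n(Q(B))$ is also a stress of $B$. By (S.1),
$$B=c+sA^{\rm main}+tA^{\rm int}.$$
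Comparing (1) for $A$ and $B$, and using the independence in (S.1), gives $s^2=t^2=1$. The converse follows from (1).

**(ii)** Let $\Phi:\mathcal V_n\to\mathbb R^{N-1}$ be $Q$ with the entry $\{i,j\}$ deleted. The equation $Q_{kl}(A)=0$ says that $A$ is invariant under the transposition $(k\,l)$. The transpositions other than $(i\,j)$ generate all permutations. So $\Phi$ vanishes only at $0$, and by homogeneity it is proper. Its Jacobian is nonzero at the matrix in Lemma S.1, after centering. Hence preimages of null sets under $\Phi$ are null.

The spaces of main effects and interactions have dimensions $n-1$ and $N-n$, both at most $N-3$. The union of their images is a closed semialgebraic set of codimension at least two. Its complement $\Omega$ is therefore open and connected.

The group of four sign changes acts freely on $\Phi^{-1}(\Omega)$. So $\Phi$ induces a proper smooth map from the quotient manifold to $\Omega$. The number of preimages of a regular value of this map has constant parity. The parity is even, because a point with a negative coordinate has no preimage.

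By Sard's theorem, $\Phi(A)$ is a regular value in $\Omega$ for almost every $A$. Thus some $B\not\sim A$ has $\Phi(B)=\Phi(A)$. By (i), $Q_{ij}(B)\ne Q_{ij}(A)$.

**Data.** If $G_{ij}=m+a_i+a_j+U_{ij}$, the zero row sums of the full centered Gram matrix give
$$
D_{ij}^2=-2nm-n(a_i+a_j)-2U_{ij}.\tag{S.2}
$$
So $G\mapsto D\circ D$ is a linear bijection. For $p\ge n-1$, the image of the polynomial map $X\mapsto D\circ D$ contains an open set. This map is therefore a submersion somewhere, and hence almost everywhere. Under (A), it follows that $D\circ D$, $D$ and $G$ all have densities on $\mathcal S_n$. ∎

### S.3 Proof of Theorem 2

By Theorem 1 and (S.2), a competing distance matrix $D'$ satisfies $D'\sim D$ and $D'\circ D'\sim D\circ D$. We show that for almost every $D\in\mathcal S_n$ these relations force $D'=\pm D$. This suffices, because distances are nonnegative.

Let $P$ be the projection onto $\mathcal V_n$, and let $\tau$ be the reflection of $\mathcal V_n$ that negates the interaction. Write $D=m+E$ with $E\in\mathcal V_n$, and assume that both parts of $E$ are nonzero. After replacing $D'$ by $-D'$ if necessary, $D'=c+TE$ with $T\in\{I,\tau\}$. For some $S\in\{\pm I,\pm\tau\}$,
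$$
2c\,TE+P(TE\circ TE)=2m\,SE+SP(E\circ E).\tag{S.3}
$$

1. **If $S\ne\pm T$,** then $SE$ and $TE$ are independent. For given $E$, at most one value of $m$ admits a solution $c$.

2. **If $S=T=I$,** then $c=m$ and $D'=D$.

3. **In the other three cases,** (S.3) makes $P(TE\circ TE)-SP(E\circ E)$ a multiple of $TE$. Linear dependence is an algebraic condition, so it suffices to find one $E$ for which it fails.

   Take $E_{ij}=a_i+a_j$, with distinct $a_i$ summing to zero. Then $TE=E$, and the vector in question is $(I-S)P(E\circ E)$. This is twice the interaction of $E\circ E$, twice its main effect, or twice their sum. The interaction is nonzero, since
   $$E_{13}^2+E_{24}^2-E_{14}^2-E_{23}^2=2(a_1-a_2)(a_3-a_4).$$
   The row sums of $E\circ E$ are $(n-4)a_i^2+\|a\|^2$, so for $n\ge5$ its main effect is not a multiple of $E$. Dependence thus fails in all three cases.

For almost every $E$, only finitely many $m$ are exceptional. Fubini's theorem proves the claim.

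For $n=4$, exchange the lengths of each pair of opposite edges of a tetrahedron. This negates the main effects of both $D$ and $D\circ D$ and fixes their other parts. So it preserves $\Delta_{\rm D}$ and $\Delta_{\rm G}$. Near the regular tetrahedron it gives another tetrahedron, whose distance matrix differs from $D$ whenever $D^{\rm main}\ne0$. ∎

### S.4 Proof of Theorem 3

Let $\mathcal I$ and $\mathcal O$ index the inliers and outliers. Write $\mathcal V_n=\mathcal M\oplus\mathcal W$. Here $\mathcal M$ consists of matrices that are constant on each of the three blocks of pairs, and $\mathcal W$ of matrices with three zero block sums.

Parametrize $M\in\mathcal M$ by $\alpha=M_{\mathcal{II}}-M_{\mathcal{IO}}$ and $\beta=M_{\mathcal{IO}}-M_{\mathcal{OO}}$, and define the norm $\gamma(M)$ by (2). Within groups $Q_{ij}(M,\cdot)=0$. Between groups $Q_{ij}(M)=\gamma(M)^2$.

**Lemma S.4.** *Fix $M\in\mathcal M$ with $\alpha\ne\beta$. For almost every $W\in\mathcal W$, the following conditions on $(M',W')\in\mathcal M\times\mathcal W$ imply $M'\sim M$:*

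- *$\gamma(M')=\gamma(M)$;*
- *$Q_{ij}(W')=Q_{ij}(W)$ within groups;*
- *$Q_{ij}(M',W')=Q_{ij}(M,W)$ between groups.*

*Proof.* For $i,i'\in\mathcal I$ and $j,j'\in\mathcal O$, decompose
$$
W_{ii'}=a_i+a_{i'}+U_{ii'},\qquad W_{jj'}=\tilde a_j+\tilde a_{j'}+\tilde U_{jj'},\qquad W_{ij}=b_i+\tilde b_j+Z_{ij}.
$$
The four vectors sum to zero, as do the rows and columns of $U$, $\tilde U$ and $Z$. Direct summation gives
$$
\begin{aligned}
Q_{ij}(M,W)&=\alpha\{(n_1-2)a_i-n_1\tilde b_j+W_{ij}\}+\beta\{n_2b_i-W_{ij}-(n_2-2)\tilde a_j\}\\
&=w_i-\tilde w_j+Y_{ij},
\end{aligned}\tag{S.4}
$$
where $Y=(\alpha-\beta)Z$ and
$$
w=(n_1-2)\alpha a+\{\alpha+(n_2-1)\beta\}b,\qquad \tilde w=(n_2-2)\beta\tilde a+\{\beta+(n_1-1)\alpha\}\tilde b .
$$
By uniqueness of the two-way decomposition, the between-group values determine $w$, $\tilde w$ and $Y$.

For a matrix $Z$, let $q(Z)$ list the squared distances between its rows. On pairs within $\mathcal I$,
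$$
Q(W)|_{\mathcal I}=Q(U)+(n_1-2)q(a)+n_2q(b)+q(Z),\tag{S.5}
$$
where $Q(U)$ is computed in $\mathcal S_{n_1}$.

Put $z=(\alpha-\beta)^2$, $x=\sqrt{n_1-2}\,a$ and $y=\sqrt{n_2}\,b$. Then $w=c_1x+c_2y$, where
$$
\kappa:=c_1^2+c_2^2=(n_1-2)\alpha^2+\frac{\{\alpha+(n_2-1)\beta\}^2}{n_2}=\gamma^2-\Big(1-\frac1{n_2}\Big)z .
$$
The middle expression shows that $\kappa>0$ for every $M\ne0$. With $r=(c_1y-c_2x)/\sqrt\kappa$, we have $q(x)+q(y)=q(w)/\kappa+q(r)$.

Let $C\in\mathcal V_{n_1}$ have main-effect vector $r/\sqrt{n_1-2}$ and interaction $U$. By (1), equation (S.5) becomes
$$
Q(W)|_{\mathcal I}=Q(C)+h(z),\qquad h(z)=\frac{q(w)}{\gamma^2-(1-1/n_2)z}+\frac{q(Y)}{z}.
$$
Likewise $Q(W)|_{\mathcal O}=Q(\tilde C)+\tilde h(z)$, where $\tilde h$ is defined using $\tilde w$, $Y^\top$ and $n_1$. For fixed $M$, the map $W\mapsto(w,\tilde w,Y,C,\tilde C)$ is an invertible linear change of coordinates.

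A competitor $(M',W')$ has the same $\gamma,w,\tilde w,Y$, and hence the same functions $h$ and $\tilde h$. If $Y\ne0$, its parameter $z'$ is nonzero. So $z'$ lies in the open interval $J$ on which all the denominators are positive. Since $F_{n_1}$ and $F_{n_2}$ vanish on the images of $Q$,
$$
F_{n_1}\big(Q(C)+h(z)-h(z')\big)=0,\qquad F_{n_2}\big(Q(\tilde C)+\tilde h(z)-\tilde h(z')\big)=0.\tag{S.6}
$$

Double centering recovers $ww^\top$ and $YY^\top$ linearly from $q(w)$ and $q(Y)$. As $n_1\ge3$, these are independent for almost every $(w,Y)$, and then $h$ is injective. The same holds for $\tilde h$. Fix such a triple $(w,\tilde w,Y)$.

Choose $z_1\in J\setminus\{z\}$. By Lemma S.3(ii), for almost every $C$ the first equation in (S.6) fails at $z'=z_1$. Its left side is rational in $z'$, so it has finitely many solutions, and these do not depend on $\tilde C$. For each solution $z'\ne z$, Lemma S.3(ii) shows that the second equation fails for almost every $\tilde C$. The set of $W$ admitting a competitor with $z'\ne z$ is semialgebraic, hence measurable. By Fubini's theorem it is null.

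Finally, $\mathcal M$ is the sum of a line of main effects and a line of interactions. The functional $\alpha-\beta$ vanishes exactly on the first line. So $z'=z$ gives $M'^{\,\rm int}=\pm M^{\rm int}$. Then (1) and $\gamma(M')=\gamma(M)$ give $M'^{\,\rm main}=\pm M^{\rm main}$. ∎

**Fluctuations of $D$.** Let $M^*_{ij}=(\mathbb E D_{ij}^2/p)^{1/2}$, which does not depend on $p$. After a rotation we may assume $\boldsymbol\mu_I-\boldsymbol\mu_O=\delta\mathbf 1_p$. Then $D\circ D$ is a sum of $p$ independent, identically distributed terms.

Entry $ij$ of each term contains $-2\sigma_i\sigma_j\xi_i\xi_j$, where $\xi_1,\dots,\xi_n$ are the standardized Gaussian coordinates. These products are uncorrelated with each other and with the remaining terms, so the covariance is nonsingular. By the central limit theorem and the delta method,
$$
D-\sqrt p\,M^*\ \text{ converges in law to a nondegenerate Gaussian on }\mathcal S_n.\tag{S.7}
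$$
Modulo constants, write $D=\sqrt pM_p+W_p$ with $M_p\in\mathcal M$ and $W_p\in\mathcal W$. Then $M_p\to M:=PM^*$ in probability, and $W_p$ converges in law to some $W$ with a density on $\mathcal W$.

**(i)** The minimizer $\widehat D$ exists because $Q$ is proper on $\mathcal V_n$. It belongs to the set
$$\{B\in\mathcal V_n:\|\Delta(B)-\Delta(D)\|_\infty\le2\varepsilon_p\}.$$
It suffices to bound the worst error over this set, which is a function of $D$ alone. By Skorokhod's theorem, we may assume that $M_p\to M$ and $W_p\to W$ almost surely. Fix a realization for which $W$ satisfies Lemma S.4, and take any sequence $B_p=\sqrt pM'_p+W'_p$ from these sets.

Within groups, $\Delta_{ij}(B_p)=\Delta_{ij}(W_p')$ is bounded. By (S.5) and its analogue for $\mathcal O$, the sum of the within-group forms is positive definite on $\mathcal W$. So $W'_p$ is bounded. The between-group entries then give $\gamma(M'_p)\to\gamma>0$.

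Pass to any subsequence along which $(M'_p,W'_p)\to(M',W')$. The first two conditions of Lemma S.4 hold. Between groups,
$$
\Delta_{ij}(B_p)=\sqrt p\,\gamma(M'_p)+Q_{ij}(M',W')/\gamma+o(1),
$$
and similarly for $D$. By (S.4), the middle term averages to zero over the between-group pairs. Subtracting these averages gives the third condition. Hence $M'\sim M$ for every such subsequence, which proves the first claim.

Step 2 finds the true groups with probability tending to one, and $\widehat\gamma\to\gamma$. The contrast in Step 3 vanishes on constants and main effects, so its absolute value is invariant under $\sim$. Thus $\widehat{\mathcal E}\to\mathcal E$.

It remains to check (3). In a location model $\alpha=-\beta$, so $R=4$. In a scale model put $\rho=\sqrt{\sigma_I^2+\sigma_O^2}$. Then
$$
\frac\beta\alpha=\frac{\rho+\sqrt2\sigma_I}{\rho+\sqrt2\sigma_O}\in\Big(\frac1{1+\sqrt2},\,1+\sqrt2\Big).
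$$
Therefore $\mathcal E^2<2\min(\alpha^2,\beta^2)\le2\gamma^2/(n-2)$.

**(ii)** In location models, $\gamma$ takes every positive value as $\delta$ varies. Choose one with the same groups and the same $\gamma$ as the scale model. The two models then share the matrix $\Delta^*=\sqrt p\,\Delta(M^*)$.

Let $\widetilde\Delta=\Delta^*$ on the event $\|\Delta_{\rm D}-\Delta^*\|_\infty\le\varepsilon_p$, and $\widetilde\Delta=\Delta_{\rm D}$ otherwise. The error probabilities of any test sum to at least the smaller of the two probabilities of this event. Each $\Delta_{ij}$ is a seminorm, so
$$|\Delta_{ij}(D)-\Delta^*_{ij}|\le\Delta_{ij}(D-\sqrt pM^*).$$
By (S.7), both probabilities have positive lower limits along any subsequence on which $\varepsilon_p$ is bounded away from zero. Both tend to one if $\varepsilon_p\to\infty$. ∎

### S.5 Proof of Theorem 4

A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. We use the following result of Jiang and Li (2015) and Bubeck, Ding, Eldan and Rácz (2016). If $X$ is an $n\times p$ standard Gaussian matrix and $p/n^3\to\infty$, then the total variation distance between $(XX^\top-pI)/\sqrt p$ and a GOE matrix tends to zero.

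**The coupling.** A GOE matrix can be written as $V+w\mathbf 1^\top+\mathbf 1w^\top$. Here $V\mathbf 1=0$, the restriction of $V$ to $\mathbf 1^\perp$ is GOE, and $w$ is an independent centered Gaussian vector with variances $O(1/n)$. Write
$$V=\sum_{k=1}^{n-1}\lambda_ko_ko_k^\top,$$
with increasing eigenvalues and an independent, uniformly distributed orthonormal basis $(o_k)$ of $\mathbf 1^\perp$.

Let the permutation $\pi$ exchange $k$ and $n-k$ with probability $1/2$, independently for each such pair and of everything else. Set
$$V'=\sum_k\lambda_{\pi(k)}o_ko_k^\top .$$
Then $V'$ has the same law as $V$. Replace the diagonals of $V+w\mathbf 1^\top+\mathbf 1w^\top$ and $V'+w\mathbf 1^\top+\mathbf 1w^\top$ by one independent vector $g\sim N(0,2I)$. Both results are GOE matrices.

By the cited result, we can construct standard Gaussian $X$ and $X'$ whose normalized Gram matrices equal these two with probability tending to one. Put $b=g/2-w$ and $A_{ij}=b_i+b_j-V_{ij}$, and define $A'$ likewise. On that event $D_{ij}^2=2p+2\sqrt pA_{ij}$. All entries of $b,V,V'$ are uniformly $O_P(\sqrt{\log n})$. So, uniformly over pairs,
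$$
D_{ij}=\sqrt{2p}+A_{ij}/\sqrt2+O_P(\log n/\sqrt p),\tag{S.8}
$$
and the same holds for $D'$ and $A'$.

**Eigenvalues.** Each $\lambda_k$ is a $\sqrt2$-Lipschitz function of independent standard normal variables. The Gaussian Poincaré inequality gives $\operatorname{Var}\lambda_k\le2$. By symmetry, $\mathbb E\lambda_k=-\mathbb E\lambda_{n-k}$. Hence
$$
\sum_k(\lambda_k+\lambda_{n-k})^2=O_P(n).\tag{S.9}
$$
Also $\max_k|\lambda_k|=O_P(\sqrt n)$. Thus $\theta_k=\lambda_k^2-\lambda_{\pi(k)}^2$ satisfies $\sum_k\theta_k=0$ and $\|\theta\|_2=O_P(n)$.

**The DOD matrices are close.** Fix a unit vector $u\perp\mathbf 1$. Given $\theta$, the variable $u^\top(V^2-V'^2)u$ has the law of $\sum_k\theta_k(\xi_k^2-1)/\|\xi\|^2$, where $\xi\sim N(0,I_{n-1})$. By Bernstein's inequality, it is $O(\|\theta\|_2\log n/n)$ outside an event of probability $O(n^{-3})$. A union bound gives
$$
\max_{i<j}\Big|\,\|V(e_i-e_j)\|^2-\|V'(e_i-e_j)\|^2\Big|=O_P(\log n).
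$$
Now sum the squares of $b_i-b_j-V_{ik}+V_{jk}$ over all $k$, and remove the terms $k=i,j$. Since $V\mathbf 1=0$,
$$
Q_{ij}(A)=n(b_i-b_j)^2+\|V(e_i-e_j)\|^2+O_P(\log n)
$$
uniformly over pairs, and likewise for $A'$. So $\|Q(A)-Q(A')\|_\infty=O_P(\log n)$.

The variable $\|V(e_i-e_j)\|^2$ stochastically dominates $2\chi^2_{n-2}$. Hence $\min_{i<j}Q_{ij}(A)\ge n$ with probability tending to one. Taking square roots gives $\|\Delta(A)-\Delta(A')\|_\infty=O_P(\log n/\sqrt n)$. The remainder in (S.8) changes $\Delta$ by $O_P(\sqrt{n/p}\,\log n)$, which is of smaller order.

**The interactions are nearly orthogonal.** The off-diagonal part of $V$ has row sums $-V_{ii}$. The row-sum map on $\mathcal S_n$, composed with its adjoint, is $(n-2)I+\mathbf 1\mathbf 1^\top$. So the constant and main effect of this off-diagonal part have total squared norm at most $\sum_iV_{ii}^2/(n-2)=O_P(1)$. Together with (S.8), this gives
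$$
D^{\rm int}=-V/\sqrt2+o_P(n),\qquad D'^{\,\rm int}=-V'/\sqrt2+o_P(n)
$$
in Frobenius norm. Moreover $\|V\|_F=\|V'\|_F=(1+o_P(1))n$.

Given $\lambda$, the sum $\operatorname{tr}(VV')=\sum_k\lambda_k\lambda_{\pi(k)}$ has mean $\frac14\sum_k(\lambda_k+\lambda_{n-k})^2$, which is $O_P(n)$ by (S.9). Its conditional variance is $O(n\max_k\lambda_k^4)=O_P(n^3)$. Hence $\operatorname{tr}(VV')=O_P(n^{3/2})=o_P(n^2)$, and the cosine tends to zero. ∎
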